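\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Qm}{\mathbb Q_m}
\newcommand{\calB}{\mathcal B}
\newcommand{\calC}{\mathcal C}
\newcommand{\calF}{\mathcal F}
\newcommand{\calI}{\mathcal I}
\newcommand{\calO}{\mathcal O}
\newcommand{\calU}{\mathcal U}
\newcommand{\calW}{\mathcal W}
\newcommand{\calX}{\mathcal X}
\newcommand{\za}{z_\alpha}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\grad}{grad}

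\title{The Coverage Cost of Weak Measurements\\ in Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensor readings are often the only evidence of how an outcome has changed in a new population. When the measurement mechanism is stable, the change can be estimated from $m$ unlabeled readings and used to reweight conformal calibration. Choi (2026) expanded the resulting coverage gap for Gaussian models with known mechanisms, independent readings, unlimited calibration data, and a fixed signal-to-noise ratio $\kappa$. We remove these five restrictions. For smooth exponential tilts, mechanisms fitted from $N$ labeled records, and $n$ calibration records, the gap has leading term $(a/m+b/N)\kappa^{-r}$, with a remainder bound that is uniform as $\kappa\to0$. Here $r$ is the number of moments needed to determine the tilt. We then find the smallest cost that any procedure can achieve once length is accounted for, including its constant. Sharing a polynomial tilt of degree $D$ across $K$ contexts can lower the exponent from $D$ to $\lceil D/K\rceil$. In particular, two Gaussian contexts with different means and a shared tilt remove the $\kappa^{-2}$ cost of estimating a variance.
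\end{abstract}

\section{Introduction}

An interval calibrated in one population is often needed in another, where the outcome is never recorded. Monitoring networks are a typical case. A cheap sensor is first run beside a reference instrument, which gives labeled records of the context $C$, the reading $Z$, and the outcome $Y$. The sensor is then deployed alone. If the law of $Z$ given $(Y,C)$ does not change, the new readings carry information about the new law of $Y$, and calibration can be reweighted accordingly.

The weights must be estimated, and this affects coverage. \citet{Choi} measured the effect when $Y\sim\N(\mu,v)$ and $Z=\lambda Y+\varepsilon$ with $\varepsilon\sim\N(0,\tau^2)$. Put $\kappa=\lambda^2v/\tau^2$ and $\za=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. Proposition~3 of that paper shows that fitting $(\mu,v)$ from $m$ readings leaves the coverage gap
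\begin{equation}\label{eq:choi}
 \frac{\za\phi(\za)}{m}\left\{\frac6\kappa+\frac{1+\za^2}{2\kappa^2}\right\}+o(m^{-1}).
\end{equation}
The source distribution and mechanism are known, the readings are independent, the calibration sample is infinite, and $\kappa$ is fixed. Estimated mechanisms, other outcome families, and dependence are left open there.

We ask what replaces \eqref{eq:choi} outside this setting, and how much of the cost every procedure must pay. One integer governs both answers. It is the number of moments of the sensor signal, taken within each context, that determine the outcome change. This number is two in \eqref{eq:choi}, but it can take any value, and context can reduce it.

The stability restriction is sparse joint shift \citep{ChenSJS,Tasche}. Weighted calibration is due to \citet{Tibshirani}, and \citet{Maity} fit exponential tilts by matching target inputs. \citet{LeiCandes} bound the effect of estimated weights by a total-variation distance, which is of first order in the estimation error. \citet{Pournaderi} gives first-order limit laws for coverage with estimated covariate weights. The marginal gap considered here is of second order.

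Second-order coverage expansions for a fixed regular model are classical \citep{BNC}. They are well developed for empirical Bayes intervals, of which the Gaussian problem above is an instance \citep{Morris,Yoshimori,ChenHL}. In our problem the Fisher information degenerates at several different rates as the sensor weakens. That structure is known from work on parameter estimation. \citet{Fan} found the graded information in orbit recovery and used moment-type coordinates to study the likelihood. \citet{Katsevich} related likelihood to moment matching in general Gaussian mixtures. \citet{BalanovA,BalanovB} studied efficiency and sample complexity in weak-signal latent-variable models. We borrow the moment order and the change of coordinates from this literature.

Our benchmark for length is the usual level set of the predictive density, which \citet{KimSen} use for empirical Bayes inference. \citet{Ohn} obtains minimax rates for conformal highest-density sets from labeled data. The use of variables excluded from a tilt to identify it is also established \citep{Cheng}. To our knowledge, the uniform coverage expansion and the sharp prediction bound below are new. There are three main results.

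\begin{enumerate}[leftmargin=*]
\item \textbf{A coverage expansion that is uniform in measurement strength.} Theorem~\ref{thm:main} allows non-Gaussian outcomes and noise, several nonlinear sensors, estimated mechanisms, and dependent target data. It also allows finite calibration when the weights have a third moment. Proposition~\ref{prop:weak} evaluates the leading constant for weak sensors.
\item \textbf{The smallest cost over all procedures.} Theorem~\ref{thm:minimax} gives the exact local minimax constant for the length-adjusted gap, and a weighted conformal rule that attains it. In the model of \eqref{eq:choi}, the unavoidable part of the braces is $3/\kappa+\za^2/(2\kappa^2)$.
\item \textbf{Context can change the exponent.} In the comparison of \citet{Choi}, sharing a mean correction over $K$ contexts saves a factor $K$. For richer corrections, sharing can save a power of $\kappa$ (Proposition~\ref{prop:order} and Corollary~\ref{cor:gauss}).
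\end{enumerate}

\section{Measurement models and moment order}

This section sets up the model and the fitted procedure. It then defines the moment order and computes it for polynomial tilts.

\subsection{Data and the measurement model}

Let $C\in\{1,\dots,K\}$, $Y\in\R$, and $X=(C,Z)$, where $Z$ is a vector of readings. In both populations,
\begin{equation}\label{eq:model}
 Z=\lambda B_C\,h(Y)+\varepsilon,\qquad \varepsilon\mid(C=c,Y)\sim g_\omega(\cdot\mid c).
\end{equation}
The vector function $h$ is known, $B=(B_1,\dots,B_K)$ contains the loading matrices, and intercepts are absorbed in $g_\omega$. The number $\lambda\in(0,\bar\lambda]$ indexes measurement strength, and $\bar\lambda$ is any fixed constant. The signal-to-noise ratio is proportional to $\lambda^2$. Only the product $\lambda B$ enters the procedure.

Under the source law $P$, the pair $(C,Y)$ has density $p_\omega(c,y)$. The finite-dimensional source parameter is $\eta=(\omega,B)$, with any known components omitted. Under the target law $Q$, the density is
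\[
 q_{\vartheta,\omega}(c,y)=\pi_c\,p_\omega(y\mid c)\exp\{\beta^\top t(y,c)-A(\beta,\omega,c)\},
 \qquad\vartheta=(\pi,\beta).
\]
Here $\beta\in\R^d$ with $d\ge1$, the term $A$ normalizes within each context, and the positive probability vector $\pi$ is represented by $K-1$ entries. True parameter values carry a star.

Call a function \emph{tame} if it is infinitely differentiable in the continuous data variables and the parameters, and every partial derivative, including the function itself, is bounded by a polynomial in the data, locally uniformly in the parameters.

\begin{assumption}[Regularity]\label{as:reg}
For $\omega$ near $\omega_*$, the functions $\log p_\omega$, $\log g_\omega$, $t$, and $h$ are tame. There are $\nu>0$ and an open convex set $\calO\ni0$ such that, locally uniformly in $\omega$ and $\beta\in\calO$,
\[
 p_\omega(c,y)e^{\beta^\top t(y,c)}\lesssim e^{-|y|^\nu},\qquad g_\omega(z\mid c)\lesssim e^{-|z|^\nu}.
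\]
\end{assumption}

Gaussian mixtures and logistic densities are allowed, as are polynomial sensor responses. Constants in $\lesssim$ and $O(\cdot)$ may depend on the model, $\alpha$, and $\bar\lambda$. They never depend on $\lambda$ or on the sample sizes.

\begin{assumption}[Sampling]\label{as:samp}
The $N$ training records, $m$ target inputs, $n$ calibration records, and new pair from $Q$ form four independent samples. Calibration records are independent draws from $P$.

The target sequence $(C_j,Y_j)$ is strictly stationary, its law does not depend on $\lambda$, and its strong mixing coefficients decay geometrically. Given this sequence, the noise terms are independent with densities $g_{\omega_*}(\cdot\mid C_j)$.

The training error $\zeta=(\hat\omega-\omega_*,\ \lambda\hat B-\lambda B_*)$ has a law free of $\lambda$. For some $\zeta_0$, $\Sigma$, and all $N\ge N_0$,
\[
 \E\zeta=\frac{\zeta_0}N+O(N^{-3/2}),\quad
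 \E\zeta\zeta^\top=\frac\Sigma N+O(N^{-3/2}),\quad
 \E|\zeta|^3=O(N^{-3/2}).
\]
\end{assumption}

The last requirement describes an ordinary regression fit from labeled data. The error law is free of $\lambda$ for any regression-equivariant estimator, such as least squares. We write $N=\infty$ when $\eta$ is known.

\subsection{Estimation and weighted calibration}

We study Algorithm~1 of \citet{Choi}. Let $f_{\vartheta,\eta}(x)$ be the target input density implied by the model, and let $\Qm$ be the empirical law of the target inputs. The estimate $\hat\vartheta$ maximizes $\Qm\log f_{\vartheta,\hat\eta}$ over a compact convex parameter set $\Theta=\Theta_\pi\times\calB$. We take $\calB\subset\calO$ and $\vartheta_*$ in the interior of $\Theta$. The weight and score are
\[
 \hat w(c,y)=\frac{q_{\hat\vartheta,\hat\omega}(c,y)}{p_{\hat\omega}(c,y)},\qquad
 s(x,y)=\frac{|y-\mu_{\rm pred}(x)|}{\sigma_{\rm pred}(x)}.
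\]
Here $\mu_{\rm pred}$ is the mean of the fitted source or fitted target predictive law, and $\sigma_{\rm pred}$ is its standard deviation or the constant one. The set $\calC(x)$ retains $y$ when
\begin{equation}\label{eq:rule}
 \sum_{i=1}^n\hat w(C_i,Y_i)\bigl[\ind\{s(X_i,Y_i)<s(x,y)\}-(1-\alpha)\bigr]<\chi\,(1-\alpha)\,\hat w(c,y),
\end{equation}
where the sum is over the calibration sample. The choice $\chi=0$ is the finite weighted quantile, and $\chi=1$ gives exact weighted ranks. The output may be arbitrary when $\hat\eta$ is outside a fixed neighborhood of $\eta_*$.

The coverage gap, averaged over all samples, is
\[
 \Delta=1-\alpha-\Prob\{Y_{\rm new}\in\calC(X_{\rm new})\}.
\]
As $n\to\infty$, the law of large numbers shows that both rules compare the score with its $(1-\alpha)$ quantile under the law $R\propto\hat wP$. We denote this limit by $n=\infty$. Let $\Psi_\lambda(\vartheta,\eta)$ be its coverage under the true $Q$ when the fitted values are $(\vartheta,\eta)$.

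\subsection{The moment order of a tilt family}

Collect the $j$th moments of the signal in $M_j=(M_{j,1},\dots,M_{j,K})$, where
\[
 M_{j,c}(\beta,\eta)=\E_{\beta,\omega}\bigl[\{B_ch(Y)\}^{\otimes j}\mid C=c\bigr].
\]
Let $d_j$ be the rank of $\partial_\beta(M_1,\dots,M_j)$. The \emph{moment order} $r$ is the least $j$ with $d_j=d$ at the true parameter.

\begin{assumption}[Identification by moments]\label{as:mom}
The order $r$ is finite, and $d_1,\dots,d_r$ are constant near $(\beta_*,\eta_*)$. At $\eta=\eta_*$, no other point of $\calB$ gives the same $(M_1,\dots,M_r)$ as $\beta_*$.
\end{assumption}

The moments are analytic in $\beta$. With known $\eta$, the ranks are therefore locally constant outside a null set of values $\beta_*$. When $r$ is finite, the last condition holds for every sufficiently small $\calB$.

\begin{proposition}[Context and moment order]\label{prop:order}
Consider one sensor with $h(y)=y$ and all $B_c\ne0$, under Assumption~\ref{as:reg}.
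\begin{enumerate}[label=(\alph*)]
\item Every tilt family has $r\ge\lceil d/K\rceil$.
\item If each context has its own coefficients on $(y,\dots,y^D)$, then $r=D$ and Assumption~\ref{as:mom} holds for every $\calB$.
\item Suppose these $D$ coefficients are shared and $p_{\omega_*}(y\mid c)=p_0(y-\mu_c)$. For almost every $(\mu_1,\dots,\mu_K)$ and almost every $\beta_*$, we have $r=\lceil D/K\rceil$, and Assumption~\ref{as:mom} holds for sufficiently small $\calB$.
\end{enumerate}
\end{proposition}

The density $p_0(y)\propto\exp(-y^{2D})$ shows that every order occurs. Each context supplies one equation per moment, and part (c) says that a shared tilt can use all of these equations. The proof is in Appendix~\ref{app:order}.

\section{Coverage, weak measurements, and unavoidable error}

We first expand the gap of the fitted procedure and evaluate the leading constant for weak sensors. We then compare with all other procedures.

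\subsection{Coverage with fitted corrections and fitted mechanisms}

Let $\calI$ be the Fisher information for $\vartheta$ in one target input, and write $\calI^{ij}$ for the entries of its inverse. Let $\bar\Psi_\lambda(\zeta)$ be the value of $\Psi_\lambda$ when the training error is $\zeta$ and $\vartheta$ is fitted with $Q$ in place of $\Qm$. Put
\[
 \delta^2=\frac1{\lambda^{2r}}\left(\frac1m+\frac1N\right).
\]

\begin{theorem}[Uniform coverage expansion]\label{thm:main}
Suppose Assumptions~\ref{as:reg}--\ref{as:mom} hold, and fix $0<\alpha<1$. If $n<\infty$, suppose also that $3\beta_*\in\calO$. There are Lipschitz functions $a$ and $b$ on $[0,\bar\lambda]$ such that, for either rule in \eqref{eq:rule},
\begin{equation}\label{eq:main}
 \Delta=\frac{a(\lambda)}{m\lambda^{2r}}+\frac{b(\lambda)}{N\lambda^{2r}}+O\!\left(\delta^3+\frac1n\right),
\end{equation}
uniformly over $0<\lambda\le\bar\lambda$, $m\ge1$, $n\ge1$, and $N\ge N_0$. For $\lambda>0$,
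\begin{equation}\label{eq:b}
 b(\lambda)=-\lambda^{2r}\left[\nabla\bar\Psi_\lambda(0)^\top\zeta_0+\tfrac12\operatorname{tr}\{\Sigma\nabla^2\bar\Psi_\lambda(0)\}\right].
\end{equation}
The function $a$ is the autocovariance sum \eqref{eq:adep}. For independent target inputs it equals
\begin{equation}\label{eq:a}
 a(\lambda)=-\frac{\lambda^{2r}}2\sum_{i,j}\calI^{ij}
 \left\{\partial_{ij}\Psi_\lambda-\nabla\Psi_\lambda^\top\calI^{-1}\,\E_Q\!\left[\frac{\partial_{ij}f}{f}\nabla\log f\right]\right\},
\end{equation}
with derivatives taken in $\vartheta$ at the true parameter.
\end{theorem}

At a fixed $\lambda$, formula \eqref{eq:a} is the delta method combined with the bias formula of \citet{CoxSnell}. The main content of the theorem is uniformity. The scaled coefficients stay bounded, and the fitting remainder depends on $(m,N,\lambda)$ only through $\delta$. Thus the expansion becomes informative as soon as $m$ and $N$ are large compared with $\lambda^{-2r}$. The calibration size need not grow as the sensor weakens. The condition $3\beta_*\in\calO$ gives the weights a third moment.

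The proof is in Appendix~\ref{app:main}. It rewrites the likelihood equation as an exact fixed-point equation whose map is of order $\delta$ together with its derivatives. This avoids multiplying inverse information matrices by derivatives of different scales.

\subsection{The leading constant for weak measurements}

For small $\lambda$, the lower moments are estimated much more accurately than the $r$th. The fit then moves essentially within the manifold
\[
 \calF=\{\vartheta\text{ near }\vartheta_*:\ \pi,M_1,\dots,M_{r-1}\text{ take their true values}\},
\]
where $\eta=\eta_*$. To describe its fluctuations, define
\[
 F_j(c,z)=\frac{(-1)^j}{j!}\,\frac{\langle M_{j,c},\nabla_z^jg_\omega(z\mid c)\rangle}{g_\omega(z\mid c)}.
\]
Regard these functions as elements of $L^2$ for the law $\pi_{*c}\,g_{\omega_*}(z\mid c)$. Let $\mathcal V$ be the span of the derivatives $\partial_uF_j$ at $\vartheta_*$, over $1\le j<r$ and directions $u$ with $\partial_uM_i=0$ for all $i<j$. Give a tangent vector $u$ of $\calF$ the length
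\[
 \|u\|=\operatorname{dist}_{L^2}(\partial_uF_r,\mathcal V).
\]
For one sensor with Gaussian noise of variance $\tau_c^2$, orthogonality of Hermite polynomials gives
\begin{equation}\label{eq:metric}
 \|u\|^2=\sum_c\pi_c\frac{(\partial_uM_{r,c})^2}{r!\,\tau_c^{2r}}.
\end{equation}

\begin{proposition}[Weak-measurement constant]\label{prop:weak}
Under Assumptions~\ref{as:reg}--\ref{as:mom}, this length defines a Riemannian metric on $\calF$. If $\operatorname{Lap}_\calF$ is its Laplace--Beltrami operator, then
\[
 a(0)=-\tfrac12\operatorname{Lap}_\calF\Psi_0(\vartheta_*,\eta_*).
\]
In particular, $a(0)$ does not depend on the serial dependence of the target sequence.
\end{proposition}

The function $\Psi_0$ is the coverage of an interval that ignores the reading, so it involves only the outcome family. The noise enters only through the metric. We make no general claim about the sign of $a(0)$. The next subsection uses a cost that is always nonnegative.

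\subsection{The smallest cost over all procedures}

Any coverage gap can be closed by widening the set, so a lower bound must account for length. In this subsection $\eta$ is known and the target inputs are independent.

Let $\ell_\vartheta$ be the $\alpha$ quantile of $q_\vartheta(Y\mid X)$. The oracle set is $O_\vartheta(x)=\{y:q_\vartheta(y\mid x)\ge\ell_\vartheta\}$, with any ties split to give coverage $1-\alpha$. For an arbitrary, possibly randomized, set-valued procedure, define the \emph{length-adjusted gap}
\begin{equation}\label{eq:gamma}
\begin{split}
 \Gamma_\vartheta(\calC)&=\Delta_\vartheta(\calC)+\ell_\vartheta\bigl\{\E|\calC(X)|-\E|O_\vartheta(X)|\bigr\}\\
 &=\E\int_{\calC(X)\triangle O_\vartheta(X)}|q_\vartheta(y\mid X)-\ell_\vartheta|\dd y.
\end{split}
\end{equation}
The equality is the excess-mass identity \citep{Polonik}. It follows by integrating $q_\vartheta-\ell_\vartheta$ over the two sets and subtracting. A procedure that is no longer than the oracle on average has coverage gap at least $\Gamma_\vartheta$. A procedure with nominal coverage has excess length at least $\Gamma_\vartheta/\ell_\vartheta$.

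At $\lambda=0$, the oracle endpoints solve $q_\vartheta(y\mid c)=\ell_\vartheta$. Call $\alpha$ \emph{regular} if $\partial_yq_{\vartheta_*}(y\mid c)\ne0$ at all solutions for $\vartheta=\vartheta_*$. There are then finitely many solutions $(c_i,y_i)$, and each $y_i$ is a smooth function of $\vartheta$ near $\vartheta_*$. With all quantities evaluated at $\vartheta_*$, put
\[
 \varsigma_i=|\partial_yq(y_i\mid c_i)|,\qquad
 \Gamma_*=\frac12\sum_i\pi_{c_i}\varsigma_i\,\|\grad_\calF y_i\|^2.
\]
For a neighborhood $\calU$ of $\vartheta_*$, let $\mathcal M(\calU)=\inf_\calC\sup_{\vartheta\in\calU}\Gamma_\vartheta(\calC)$.

\begin{theorem}[Sharp minimax cost]\label{thm:minimax}
Suppose Assumptions~\ref{as:reg} and~\ref{as:mom} hold and $\alpha$ is regular. Let $\lambda\to0$.
\begin{enumerate}[label=(\alph*)]
\item Suppose $m\lambda^{2r}\to\infty$ and $m$ is bounded by some power of $1/\lambda$. Then, for every $\calU$,
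\[
 \liminf\ m\lambda^{2r}\mathcal M(\calU)\ge\Gamma_*.
\]
The fitted level set attains this constant:
\[
 \inf_\calU\ \limsup\ m\lambda^{2r}\sup_{\vartheta\in\calU}\Gamma_\vartheta(O_{\hat\vartheta})=\Gamma_*.
\]
\item If $\Gamma_*>0$ and $\calU$ is small, then $\mathcal M(\calU)\to0$ if and only if $m\lambda^{2r}\to\infty$.
\item Suppose $\partial_u\log q_{\vartheta_*}(y\mid c)$ has at most countably many zeros for some $u$ tangent to $\calF$. Then $\Gamma_*>0$ for all but countably many regular $\alpha$. This applies to the polynomial tilts in Proposition~\ref{prop:order}.
\end{enumerate}
\end{theorem}

Up to ties, $O_{\hat\vartheta}$ is the large-calibration limit of \eqref{eq:rule} with score $-q_{\hat\vartheta}(y\mid x)$. The lower bound lets the procedure know the whole source distribution. Hence, when $\Gamma_*>0$, no choice of estimator, score, or calibration rule improves on the order $1/(m\lambda^{2r})$, and neither does additional source data. The proof is in Appendix~\ref{app:minimax}.

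\section{Gaussian corrections with and without context}

We now evaluate the constants when $Y\mid C=c\sim\N(\mu_c,v)$ in the target and $Z=\lambda Y+\varepsilon$ with $\varepsilon\sim\N(0,\tau^2)$. The source outcome variance is one, the tilt is quadratic, and $\kappa=\lambda^2v/\tau^2$. The first corollary uses the standardized score of the fitted target model.

\begin{corollary}[Gaussian coverage gaps]\label{cor:gauss}
Let $n=\infty$ or $v<3/2$. The following hold uniformly over bounded $\kappa>0$.
\begin{enumerate}[label=(\alph*)]
\item Let $K=1$. Estimate the source mean and variance and the sensor intercept, loading, and noise variance by maximum likelihood. Then
\begin{align*}
 \Delta={}&\frac{\za\phi(\za)}m\left\{\frac6\kappa+\frac{1+\za^2}{2\kappa^2}\right\}
 +\frac{\za\phi(\za)(1+\za^2)}{2N\kappa^2}\{1+O(\sqrt\kappa)\}\\
 &+O\bigl(\{\kappa^2\min(m,N)\}^{-3/2}+n^{-1}\bigr).
\end{align*}
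\item Let the source be known, let the tilt be shared across contexts, and suppose $\Var_Q(\mu_C)>0$. Although the outcome variance is estimated,
\[
 \Delta=\frac{\za\phi(\za)}{m\kappa}\left\{2+\frac{(1+\za^2)\,v}{4\Var_Q(\mu_C)}+O(\sqrt\kappa)\right\}
 +O\bigl((m\kappa)^{-3/2}+n^{-1}\bigr).
\]
\end{enumerate}
\end{corollary}

Taking $N=n=\infty$ in part (a) gives \eqref{eq:choi} with a uniform remainder. For a weak sensor, $N$ labeled records and $m$ target readings enter symmetrically. When $N=m$, treating the mechanism as known misses half of the leading gap.

In part (b), a shared quadratic tilt rescales the differences between context means by the same factor as the variance. First moments therefore reveal the variance. Take $\alpha=0.1$, $\kappa=1/16$, $m=2000$, and two contexts with $\Var_Q(\mu_C)=v$. The leading gap is $0.004$ for the shared fit. Corollary~2 of \citet{Choi} gives $0.097$ for separate fits. This gain requires the shared tilt to be correctly specified.

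\begin{corollary}[Smallest Gaussian costs]\label{cor:gaussmin}
Let the source be known and the target inputs independent.
\begin{enumerate}[label=(\alph*)]
\item For $K=1$ and every fixed $\kappa>0$,
\[
 \inf_\calU\liminf_{m\to\infty}m\mathcal M(\calU)=\inf_\calU\limsup_{m\to\infty}m\mathcal M(\calU)
 =\za\phi(\za)\left\{\frac3\kappa+\frac{\za^2}{2\kappa^2}\right\}.
\]
\item If each of $K$ contexts has its own unknown mean and variance, the cost in Theorem~\ref{thm:minimax} is
\[
 \frac{\Gamma_*}{m\lambda^4}=\frac{\za\phi(\za)}{2m\kappa^2}\left\{\za^2+(K-1)\left(\za-\frac1{\za}\right)^2\right\}.
\]
\end{enumerate}
\end{corollary}

The gap in Corollary~2 of \citet{Choi} has $K(1+\za^2)$ in place of the last braces. At $\alpha=0.1$, each additional context adds $3.71$ to that coefficient and only $1.08$ to the minimax one.

\section{Conclusion}

The coverage cost of adapting through a weak sensor is set by the moment order of the outcome family. The expansion in Theorem~\ref{thm:main} is uniform in measurement strength and accounts for all three samples. Theorem~\ref{thm:minimax} gives the exact cost that remains for the best procedure. The $\kappa^{-2}$ term for a Gaussian variance is the case of order two, and a shared tilt across distinct contexts reduces that order to one.

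The results concern smooth, correctly specified parametric families with finitely many contexts. They assume measurement stability and do not test it. The remainder constants are not explicit, so the expansion is not a finite-sample coverage certificate. Points where the moment ranks change, and families of growing dimension, remain open.

\appendix
\section{Proofs and supporting calculations}

We prove the results in the order stated. Two lemmas precede the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:order} (context and moment order)}\label{app:order}

Part (a) follows from $d_j\le Kj$. The factors $B_c^j$ affect neither ranks nor injectivity, so we omit them.

In part (b), the map from the coefficients of context $c$ to its first $D$ moments is the gradient of the log normalizer. Its Jacobian is the positive definite covariance matrix of $(Y,\dots,Y^D)$. The map is therefore injective, and $d_j=Kj$ for $j\le D$ at every parameter.

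For part (c), let $Y_0\sim p_0$ have monic orthogonal polynomials $P_i$. At $\beta=0$, row operations turn $\partial_\beta(M_1,\dots,M_j)$ into the matrix
\[
 \E\bigl[P_i(Y_0)(Y_0+\mu_c)^k\bigr],\qquad\text{rows }(c,i),\ 1\le i\le j,\quad\text{columns }1\le k\le D.
\]
The entry vanishes if $k<i$. Otherwise it is a polynomial in $\mu_c$ with leading term $\binom ki\mu_c^{k-i}\E P_i^2$. Set $\mu_c=Lc$, multiply row $(c,i)$ by $L^i/\E P_i^2$ and column $k$ by $L^{-k}$, and let $L\to\infty$. The limit has entries $\binom kic^{k-i}$. It maps a polynomial $u$ of degree at most $D$ without constant term to the values $u^{(i)}(c)/i!$. Hermite interpolation for $u'$ shows that its rank is $\min(D,Kj)$.

Thus a maximal minor of the original matrix is a nonzero polynomial in $(\mu_c)$ at $\beta=0$. Off its zero set, that minor is a nonzero analytic function of $\beta\in\calO$. Hence $d_j=\min(D,Kj)$ almost everywhere. Maximal rank persists under small changes of $(\beta,\eta)$, and an immersion is locally injective. \qed

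\subsection{Smoothness and moment coordinates}

We now count $\lambda$ among the parameters and let it range over $\R$. A \emph{member of the model} is the joint law of $(C,Y,Z)$ for some $(\vartheta,\eta,\lambda)$ with $\beta\in\calO$.

\begin{lemma}[Smoothness]\label{lem:smooth}
Under Assumptions~\ref{as:reg} and~\ref{as:samp}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item The functions $\log f$, $\mu_{\rm pred}$, and $\sigma_{\rm pred}^{\pm1}$ are tame. The expectation of a tame function under a member of the model is smooth in all parameters.
\item Under any member, the distribution function of the score has positive derivative on $(0,\infty)$. It is smooth in its argument and in the parameters of the score and of the member. The function $\Psi$ is smooth in $(\vartheta,\eta,\lambda)$, and $\Psi_\lambda(\vartheta_*,\eta_*)=1-\alpha$.
\item For a tame function $u(x)$ and $k>2$, we have $\E\sup|(\Qm-Q)u|^k\lesssim m^{-k/2}$, where the supremum is over a compact set of parameters of $u$.
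\end{enumerate}
\end{lemma}

\begin{proof}
(a) Jensen's inequality gives $\log f(c,z)\ge\log\pi_c+\E[\log g(z-\lambda B_ch(Y)\mid c)\mid C=c]$, and the right side is polynomially bounded in $z$. Since $g$ is bounded, so is $f$, and
\begin{equation}\label{eq:post}
 q(y\mid x)\le\exp\{-|y|^\nu+\operatorname{poly}(|z|)\}.
\end{equation}
Splitting the integral at $|y|^\nu=2\operatorname{poly}(|z|)$ shows that every conditional moment of $Y$ is polynomially bounded in $z$. Let $q$ denote the joint density, whose logarithm is tame. For tame $u$ and a derivative $\partial$ in $z$ or a parameter,
\[
 \partial\log f=\E[\partial\log q\mid x],\qquad
 \partial\,\E[u\mid x]=\E[\partial u\mid x]+\Cov(u,\partial\log q\mid x).
\]
By induction, $\log f$ and all such conditional expectations are tame. Integration by parts gives $\Cov(Y,\partial_y\log q\mid x)=-1$. Hence $1/\Var(Y\mid x)\le\E[(\partial_y\log q)^2\mid x]$, and $\sigma_{\rm pred}^{\pm1}$ is tame. The source predictive law is the case $\beta=0$. Smoothness of expectations follows by dominated convergence in the variables $(y,\varepsilon)$.

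(b) The distribution function at $s_0$ is
\[
 \sum_c\int\!\!\int_{-s_0}^{s_0}q\bigl(c,\mu_{\rm pred}(x)+s\,\sigma_{\rm pred}(x),z\bigr)\,\sigma_{\rm pred}(x)\dd s\dd z.
\]
We have $q\lesssim\exp\{-|y|^\nu-|z-\lambda B_ch(y)|^\nu\}$, and $h$ grows polynomially. So $\sup_yq(c,y,z)$ decays faster than any power of $|z|$. Each derivative of the integrand is at most this supremum times a polynomial in $|z|$, for bounded $s$. This proves smoothness, and the integrand is positive.

The law $R\propto\hat wP$ is the member with source parameter $\eta_*$, tilt $\hat\beta$, and context probabilities that are smooth functions of $(\hat\vartheta,\hat\omega)$. Its score quantile is smooth by the implicit function theorem, and hence so is $\Psi$. At the true parameter, $R=Q$.

(c) On a cube in $\R^p$, $\sup|G|\lesssim\sum_{|i|\le p}\int|\partial^iG|$ for smooth $G$. Cover the compact set by finitely many cubes, take $G=(\Qm-Q)u$, and apply Minkowski's inequality. It remains to bound $\E|(\Qm-Q)\partial^iu|^k$ at each parameter. For a centered stationary sequence with geometric strong mixing, $\E|\sum_{j\le m}\xi_j|^k\lesssim m^{k/2}\|\xi_1\|_{2k}^k$, with a constant depending only on $k$ and the mixing coefficients \citep[Theorem~4.1]{ShaoYu}. Adding conditionally independent noise preserves geometric mixing, so this applies.
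\end{proof}

\begin{lemma}[Moment coordinates]\label{lem:coord}
Under Assumptions~\ref{as:reg} and~\ref{as:mom}, there are smooth coordinates $\gamma=(\theta,\eta)$ near the true parameter, free of $\lambda$, with blocks $\theta=(\theta^{(0)},\dots,\theta^{(r)})$ and the following properties.
\begin{enumerate}[label=(\alph*)]
\item We have $\theta^{(0)}=\pi$. For $k\ge1$, the block $\theta^{(k)}$ consists of entries of $M_k$, and $\partial M_j/\partial\theta^{(k)}=0$ for $j<k$.
\item Let the diagonal matrix $T$ multiply block $k$ by $\lambda^k$. Let $\tilde T$ multiply $\omega$ by one and $B$ by $\lambda$. Then $\nabla_\theta\log f=T\psi$ and $\nabla_\eta\log f=\tilde T\tilde\psi$ for tame $\psi,\tilde\psi$. At $\lambda=0$, $\psi^{(0)}=\nabla_\pi\log\pi_c$ and $\psi^{(k)}=\nabla_{\theta^{(k)}}F_k$.
\item The matrix $J=\E_\gamma\psi\psi^\top$ is positive definite for all $\lambda\in[0,\bar\lambda]$.
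\item For $(\vartheta',\eta)$ near the true parameter and any $\vartheta\in\Theta$, put
\[
 \varrho=|\pi-\pi'|+\sum_{j=1}^r\lambda^j|M_j(\beta,\eta)-M_j(\beta',\eta)|.
\]
Then $\lambda^r|\vartheta-\vartheta'|\lesssim\varrho$ and $\varrho^2\lesssim\KL(f_{\vartheta',\eta}\|f_{\vartheta,\eta})$. Moreover, $\log(f_{\vartheta,\eta}/f_{\vartheta',\eta})$ is a linear combination, with coefficients $O(\varrho)$, of a fixed finite list of tame functions with parameters $(\vartheta,\vartheta',\eta,\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Successively select $d_k-d_{k-1}$ entries of $M_k$, with $d_0=0$, so that all selected $\beta$-gradients are independent. Some blocks may be empty. The inverse function theorem gives the coordinates. By constant rank, the gradients of blocks $1,\dots,j$ span those of $M_1,\dots,M_j$ throughout a neighborhood. This gives the vanishing derivatives.

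(b) The $j$th Taylor coefficient of $f$ at $\lambda=0$ is $\pi_cg_\omega F_j$. The constant coefficient of $\log f$ is therefore $\log\pi_c+\log g_\omega$, and its $j$th coefficient is $F_j$ plus a polynomial in $F_1,\dots,F_{j-1}$. By (a), $\nabla_{\theta^{(k)}}\log f$ vanishes to order $k$ at $\lambda=0$, with the stated leading coefficient. Also $\nabla_B\log f$ vanishes at $\lambda=0$. The quotients are tame by the integral form of Taylor's remainder.

(c) Averaging over the noise preserves the top-degree part of a polynomial, so it is invertible on polynomials of bounded degree. Thus there are tensor-valued polynomials $U_{j,c}$, with coefficients smooth in $\omega$, such that $\E[U_{j,c}(z+\varepsilon)\mid C=c]=z^{\otimes j}$. With $M_{0,c}=1$,
\begin{equation}\label{eq:appell}
 \int U_{j,c}(z)f(c,z)\dd z=\lambda^j\pi_cM_{j,c}.
\end{equation}
Differentiating in $\theta^{(k)}$ and dividing by $\lambda^k$ gives
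\[
 \E\bigl[\ind\{C=c\}\,U_{j,c}(Z)\,\psi^{(k)\top}\bigr]=
 \begin{cases}0,&k>j,\\ \partial(\pi_cM_{j,c})/\partial\theta^{(j)},&k=j.\end{cases}
\]
This extends to $\lambda=0$ by continuity. Stacked over $c$, the matrix for $k=j$ is injective by (a). If $w\ne0$ and $j$ is its first nonzero block, then $w^\top\psi$ has nonzero inner product with an entry of some $\ind\{C=c\}U_{j,c}$. So $w^\top Jw>0$.

(d) We have $|\vartheta-\vartheta'|\lesssim|\pi-\pi'|+\sum_{j\le r}|M_j-M_j'|$. For $\vartheta$ near $\vartheta_*$ this follows from (a). For other $\vartheta$, the right side is bounded below by Assumption~\ref{as:mom} and compactness. This proves the first bound.

By \eqref{eq:appell} and Cauchy--Schwarz, each $\lambda^j|\pi_cM_{j,c}-\pi'_cM'_{j,c}|$ with $0\le j\le r$ is at most a constant times $\|\sqrt f-\sqrt{f'}\|_2$. The same then holds for $\varrho$. The square of this Hellinger distance is at most the KL divergence.

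For the last claim, expand $\log f$ in $\lambda$ through order $r-1$, with a remainder equal to $\lambda^r$ times a tame function. The constant term changes by $\log(\pi_c/\pi'_c)$. The $j$th coefficient is a polynomial in $M_1,\dots,M_j$ with tame coefficients. Its change contributes tame functions multiplied by entries of $\lambda^j(M_i-M_i')$, $i\le j$. Integrating the gradient of the remainder along the segment from $\vartheta'$ to $\vartheta$ contributes tame functions multiplied by entries of $\lambda^r(\vartheta-\vartheta')$. All these multipliers are $O(\varrho)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (uniform coverage expansion)}\label{app:main}

Work in a small closed ball around $\gamma_*$ in the coordinates of Lemma~\ref{lem:coord}. Define
\[
 \Xi=\lambda^{-r}\Bigl\{|\zeta|+\max_u\sup|(\Qm-Q)u|\Bigr\}.
\]
Here $u$ runs over the list in Lemma~\ref{lem:coord}(d) and the derivatives of $\psi$ of order at most two. The supremum is over their parameters, with $\vartheta$ ranging over all of $\Theta$ for that list. Lemma~\ref{lem:smooth}(c) gives $\E\Xi^3\lesssim\delta^3$. With $\gamma_s=\gamma_*+s(\gamma-\gamma_*)$, Lemma~\ref{lem:coord}(b) gives
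\begin{equation}\label{eq:segment}
 f_\gamma-f_{\gamma_*}=\int_0^1f_{\gamma_s}\bigl\{\psi_{\gamma_s}^\top T(\theta-\theta_*)+\tilde\psi_{\gamma_s}^\top\tilde T(\eta-\eta_*)\bigr\}\dd s.
\end{equation}
Note that $\tilde T(\hat\eta-\eta_*)=\zeta$.

\paragraph{Localization.}
Suppose $\Xi\le\epsilon_0$ for a small constant $\epsilon_0$. Since $r\ge1$, we have $|\hat\eta-\eta_*|\lesssim\Xi$. Let $(\vartheta',\hat\eta)$ have coordinates $(\theta_*,\hat\eta)$, and let $Q'$ be its law. Then $|\vartheta'-\vartheta_*|\lesssim\Xi$, so $\vartheta'\in\Theta$. By \eqref{eq:segment}, $|(Q-Q')u|\lesssim|\zeta|$ for tame $u$.

The likelihood at $\hat\vartheta$ is at least that at $\vartheta'$. Lemma~\ref{lem:coord}(d), with $\vartheta=\hat\vartheta$, therefore gives
\[
 \varrho^2\lesssim\KL(f_{\vartheta',\hat\eta}\|f_{\hat\vartheta,\hat\eta})
 \le(\Qm-Q')\log\frac{f_{\hat\vartheta,\hat\eta}}{f_{\vartheta',\hat\eta}}
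 \lesssim\varrho\,\lambda^r\Xi.
\]
Hence $|\hat\vartheta-\vartheta'|\lesssim\Xi$ and $|\hat\gamma-\gamma_*|\lesssim\Xi$. The maximizer is interior, so $\Qm\psi_{\hat\gamma}=0$.

\paragraph{An exact fixed-point equation.}
Multiply \eqref{eq:segment} by $\psi_\gamma$, integrate, and use $\int\psi_\gamma f_\gamma=0$. We obtain
\[
 -Q\psi_\gamma=\bar J_\gamma T(\theta-\theta_*)+\bar L_\gamma\tilde T(\eta-\eta_*),
\]
where $\bar J_\gamma=\int_0^1\E_{\gamma_s}[\psi_\gamma\psi_{\gamma_s}^\top]\dd s$ and $\bar L_\gamma=\int_0^1\E_{\gamma_s}[\psi_\gamma\tilde\psi_{\gamma_s}^\top]\dd s$. Both are smooth, and $\bar J_{\gamma_*}=J$. By Lemma~\ref{lem:coord}(c) and compactness of $[0,\bar\lambda]$, we may choose the ball so that $\bar J_\gamma^{-1}$ is uniformly bounded.

At $\hat\gamma$, the left side equals $(\Qm-Q)\psi_{\hat\gamma}$. With $\Pi_\lambda=\lambda^rT^{-1}$, it follows that
\begin{equation}\label{eq:fixed}
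 \hat\gamma-\gamma_*=W(\hat\gamma),\qquad W(\gamma)=\lambda^{-r}(\Qm\Lambda_\gamma+\Omega_\gamma\zeta),
\end{equation}
where
\[
 \Lambda_\gamma=\begin{pmatrix}\Pi_\lambda\bar J_\gamma^{-1}(\psi_\gamma-Q\psi_\gamma)\\0\end{pmatrix},\qquad
 \Omega_\gamma=\begin{pmatrix}-\Pi_\lambda\bar J_\gamma^{-1}\bar L_\gamma\\ \lambda^r\tilde T^{-1}\end{pmatrix}.
\]
No negative power of $\lambda$ occurs in $\Lambda$ or $\Omega$, so both are smooth down to $\lambda=0$. The matrix $\Pi_0$ is the projection onto block $r$. The map $W$ and its first two derivatives are $O(\Xi)$ on the ball.

Let primes denote Jacobians in $\gamma$, and evaluate at $\gamma_*$ when no argument is shown. Substituting \eqref{eq:fixed} into itself gives $\hat\gamma-\gamma_*=W+W'W+O(\Xi^3)$. By Lemma~\ref{lem:smooth}(b),
\begin{equation}\label{eq:taylor}
 \Psi_\lambda(\hat\gamma)=1-\alpha+\nabla\Psi_\lambda^\top(W+W'W)+\tfrac12W^\top\nabla^2\Psi_\lambda W+O(\Xi^3).
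\end{equation}
If $\Xi>\epsilon_0$, the same bound holds with any number in $[0,1]$ on the left, because then $1+\Xi+\Xi^2\lesssim\Xi^3$.

\paragraph{Averaging over the fitting samples.}
Both $\Lambda$ and $\Lambda'$ have mean zero, and $\zeta$ is independent of the target sample. So the linear target term and all mixed terms in \eqref{eq:taylor} have mean zero. Extend the target sequence to integer indices and define
\begin{equation}\label{eq:adep}
 a(\lambda)=-\sum_{k\in\mathbb Z}\E\Bigl[\nabla\Psi_\lambda^\top\Lambda'(X_0)\Lambda(X_k)+\tfrac12\Lambda(X_0)^\top\nabla^2\Psi_\lambda\,\Lambda(X_k)\Bigr].
\end{equation}
A covariance at lag $k$ is at most a constant times the two $L^4$ norms and the square root of the mixing coefficient \citep{Davydov}. The summands therefore decay geometrically, uniformly in $\lambda$. Writing $X_k$ in terms of $(C_k,Y_k,\varepsilon_k)$ shows that their $\lambda$-derivatives are also sums of covariances of tame functions. Thus $a$ is Lipschitz. The quadratic target terms in \eqref{eq:taylor} have mean $-\lambda^{-2r}\{a(\lambda)/m+O(m^{-2})\}$.

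The remaining terms are a linear and a quadratic form in $\lambda^{-r}\zeta$, with coefficients smooth in $\lambda$. By Assumption~\ref{as:samp}, their mean is $-\lambda^{-2r}\{b(\lambda)/N+O(N^{-3/2})\}$ for a smooth $b$. If $\Qm$ is replaced by $Q$, the solution of \eqref{eq:fixed} is smooth in small $\zeta$, and \eqref{eq:taylor} is the Taylor expansion of $\bar\Psi_\lambda$. This identifies $b$ as \eqref{eq:b}. Both error terms are $O(\delta^3)$, which proves \eqref{eq:main} for $n=\infty$.

For independent inputs, only $k=0$ contributes to \eqref{eq:adep}. Fix $\eta=\eta_*$ and put $l=\nabla_\theta\log f$. The upper block of $\lambda^{-r}\Lambda_\gamma$ is $\tilde\calI_\theta^{-1}(l_\theta-Ql_\theta)$, where $\tilde\calI_\theta=\int_0^1\!\int l_\theta\,\nabla f_{\theta_s}^\top\dd x\dd s$. At $\theta_*$ we have $\tilde\calI=\calI$, and column $i$ of $\partial_j\tilde\calI$ is $\E[l_i\,\partial_jl]+\frac12\E[l\,\partial_{ij}f/f]$. The upper block of $\lambda^{-2r}\E[\Lambda'\Lambda]$ is therefore
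\[
 \calI^{-1}\sum_{i,j}\calI^{ij}\bigl\{\E[l_i\,\partial_jl]-(\partial_j\tilde\calI)_{\cdot i}\bigr\}
 =-\tfrac12\calI^{-1}\sum_{i,j}\calI^{ij}\,\E[l\,\partial_{ij}f/f].
\]
This gives \eqref{eq:a} in the coordinates $\theta$. Under a change of coordinates, the second derivatives of the change cancel between the two terms in braces. So \eqref{eq:a} holds in any coordinates.

\paragraph{Finite calibration.}
Condition on a fit with $\Xi\le\epsilon_0$. It suffices to show that its coverage is $\Psi_\lambda(\hat\gamma)+O(1/n)$. Normalize $\E_P\hat w=1$, put $u_0=1-\alpha$, and let $V$ be the score transformed by its distribution function under $R$. By \eqref{eq:rule}, the new pair is covered exactly when
\[
 S_n(V_{\rm new})<\chi u_0\hat w_{\rm new},\qquad S_n(u)=\sum_{i=1}^n\hat w_i(\ind\{V_i<u\}-u_0).
\]
Each summand has mean $u-u_0$. Denote its variance by $\sigma^2(u)$.

For small $\epsilon_0$, the condition $3\beta_*\in\calO$ bounds $\E_P\hat w^3$ and $\E_Q\hat w^2$. The measures $Q$, $\hat wQ$, and $\hat w^2P$ are multiples of members of the model, with tilts $\beta_*$, $\beta_*+\hat\beta$, and $2\hat\beta$. By Lemma~\ref{lem:smooth}(b), under each of them $V$ has a uniformly bounded and Lipschitz density near $u_0$. Also $\sigma(u_0)\ge\E_R|\ind\{V<u_0\}-u_0|=2u_0(1-u_0)$. So $\sigma$ is Lipschitz and bounded below on a fixed interval $|u-u_0|\le\epsilon_1$.

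The event $\hat w_{\rm new}>\sqrt n$ has probability $O(1/n)$. Condition on a new pair outside this event. If $|V_{\rm new}-u_0|>\epsilon_1$, Chebyshev's inequality shows that the probability of covering it is $\ind\{V_{\rm new}<u_0\}+O(1/n)$.

Otherwise put $\xi=\sqrt n(u_0-V_{\rm new})$. For a standardized sum of i.i.d.\ variables with bounded standardized third absolute moment, the distribution function at $x$ differs from $\Phi(x)$ by $O\{n^{-1/2}(1+|x|)^{-3}\}$ \citep{Nagaev}. Apply this at $x=(\xi+\chi u_0\hat w_{\rm new}/\sqrt n)/\sigma(V_{\rm new})$ and use the mean value theorem for $\Phi$. The probability of covering the pair is
\[
 \Phi\{\xi/\sigma(u_0)\}+O\bigl\{n^{-1/2}(1+\hat w_{\rm new})(1+|\xi|)^{-3}\bigr\}.
\]
The error has mean $O(1/n)$, because $V$ has bounded density under $Q$ and $\hat wQ$. The function $\Phi\{\xi/\sigma(u_0)\}-\ind\{\xi>0\}$ is odd for $\xi\ne0$ and has Gaussian tails. Its integral over $|V-u_0|\le\epsilon_1$ against a Lipschitz density is thus $O(1/n)$. The coverage is $Q\{V<u_0\}+O(1/n)$, and $Q\{V<u_0\}=\Psi_\lambda(\hat\gamma)$. \qed

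\subsection{Proof of Proposition~\ref{prop:weak} (weak-measurement constant)}

At $\lambda=0$ we have $X=(C,\varepsilon)$. The block $\psi^{(0)}$ depends only on $C$, and the other blocks have mean zero given $C$. So $J$ has no entries linking block $0$ with the others, and $\E[\Lambda(X)\mid C]=0$. By conditional independence of the noise, all terms with $k\ne0$ in \eqref{eq:adep} vanish. We may therefore compute $a(0)$ as the limit of \eqref{eq:a}, in moment coordinates.

The block $\theta^{(r)}$ is a chart of $\calF$, and $\mathcal V$ is the span of $\psi^{(1)},\dots,\psi^{(r-1)}$ at $\lambda=0$. Let $\Upsilon$ be the projection of $F_r$ onto $\mathcal V^\perp$, viewed as a map from $\calF$ to $L^2$. The metric is $G_{ij}=\langle\partial_i\Upsilon,\partial_j\Upsilon\rangle$. At $\theta_*$ this is the Schur complement of the lower blocks in $J$, so it is positive definite. For indices in block $r$, partitioned inversion gives, at $\lambda=0$,
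\begin{equation}\label{eq:schur}
 (J^{-1})_{ij}=G^{ij},\qquad (J^{-1}\psi)_k=\sum_lG^{kl}\partial_l\Upsilon.
\end{equation}

Let $o_i$ be the block of coordinate $i$. Since $\calI=TJT$,
\[
 \lambda^{2r}\calI^{ij}=\lambda^{2r-o_i-o_j}(J^{-1})_{ij},\qquad
 (\calI^{-1}\nabla\log f)_k=\lambda^{-o_k}(J^{-1}\psi)_k.
\]
By Lemma~\ref{lem:coord}(b), $\partial_{ij}f/f$ is $\lambda^{\max(o_i,o_j)}$ times a tame function. For $o_i=o_j=r$, that function equals $\partial_{ij}F_r$ at $\lambda=0$. The first term of \eqref{eq:a} thus survives only if $o_i=o_j=r$. The term containing $\partial_k\Psi$ has the power $2r-\min(o_i,o_j)-o_k$, and survives only if all three indices are in block $r$. By \eqref{eq:schur},
\[
 a(0)=-\frac12\sum_{i,j}G^{ij}\Bigl\{\partial_{ij}\Psi_0-\sum_{k,l}\partial_k\Psi_0\,G^{kl}\langle\partial_l\Upsilon,\partial_{ij}\Upsilon\rangle\Bigr\}.
\]
The coefficients of $\partial_k\Psi_0$ are the Christoffel symbols of the metric induced by $\Upsilon$. The sum is therefore $\operatorname{Lap}_\calF\Psi_0$. \qed

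\subsection{Proof of Theorem~\ref{thm:minimax} (sharp minimax cost)}\label{app:minimax}

Here $\delta^2=1/(m\lambda^{2r})$, and we identify $\vartheta$ with its coordinates $\theta$. Call a quantity \emph{negligible} if it is $O(\lambda^k)$ for every $k$. In part (a), such quantities are $o(\delta^2)$.

\paragraph{Oracle endpoints.}
The function $\log\{q_\vartheta(y\mid x)/q_\vartheta(y\mid c)\}$ is tame and vanishes at $\lambda=0$. It and its first derivatives in $(y,\vartheta)$ are thus $O\{\lambda(1+|y|+|z|)^k\}$ for some $k\ge1$. Let $\calX_\lambda=\{x:|z|\le\lambda^{-\nu'}\}$ with $\nu'>0$ small. Use this bound for $|y|\le\lambda^{-1/(2k)}$, and use \eqref{eq:post} for larger $|y|$. It follows that $q_\vartheta(y\mid x)-q_\vartheta(y\mid c)$ and its first derivatives tend to zero uniformly over $y\in\R$, $\vartheta\in\Theta$, and $x\in\calX_\lambda$. The probability of $\calX_\lambda^c$ is negligible.

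Let $(\vartheta,\ell)$ be near its true value at $\lambda=0$, and let $x\in\calX_\lambda$. By regularity, the equation $q_\vartheta(y\mid x)=\ell$ has one solution near each $y_i$ with $c_i=c$, and no others. These solutions converge to their counterparts at $\lambda=0$, in $C^1$ as functions of $(\vartheta,\ell)$. The same is then true of
\[
 H_\lambda(\vartheta,\ell)=Q_\vartheta\{q_\vartheta(Y\mid X)\ge\ell,\ X\in\calX_\lambda\},
\]
since $f_\vartheta\ind_{\calX_\lambda}$ and its gradient converge in $L^1$, uniformly in $\vartheta$. The limit has $\ell$-derivative $-\ell\sum_i\pi_{c_i}/\varsigma_i<0$ at the true value. So the root of $H_\lambda=1-\alpha$ converges in $C^1$ as a function of $\vartheta$, and differs negligibly from $\ell_\vartheta$.

Consequently, the endpoints of $O_\vartheta(x)$ differ negligibly from functions $e_i(\vartheta,x)$ such that $e_i(\cdot,x)\to y_i(\cdot)$ in $C^1$ near $\vartheta_*$, uniformly over $x\in\calX_\lambda$.

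Fix $\epsilon\in(0,1)$. Choose small intervals $\calW_i$ around the $y_i$, disjoint within each context, and shrink $\calU$. For small $\lambda$, all $\vartheta\in\calU$, and $x\in\calX_\lambda$, the $i$th endpoint is then well inside $\calW_i$, and $|\partial_yq_\vartheta(y\mid x)|$ lies between $(1-\epsilon)\varsigma_i$ and $(1+\epsilon)\varsigma_i$ on $\calW_i$.

\paragraph{Lower bound.}
Given any procedure, set $\hat e_i=\inf\calW_i+|\calC(x)\cap\calW_i|$ for a right endpoint, and $\hat e_i=\sup\calW_i-|\calC(x)\cap\calW_i|$ for a left endpoint. Within $\calW_i$, the sets $\calC\setminus O_\vartheta$ and $O_\vartheta\setminus\calC$ lie on opposite sides of the endpoint. If their lengths are $L_+$ and $L_-$, their contribution to the integral in \eqref{eq:gamma} is at least
\[
 \tfrac12(1-\epsilon)\varsigma_i(L_+^2+L_-^2)\ge\tfrac12(1-\epsilon)\varsigma_i(L_+-L_-)^2.
\]
The number $|L_+-L_-|$ is the distance from $\hat e_i$ to the endpoint. Fix $z_{\max}$. For small $\calU$ and $\lambda$, we have $f_\vartheta(c,z)\ge(1-\epsilon)\pi_{*c}\,g(z\mid c)$ on $|z|\le z_{\max}$. Thus, with $x=(c_i,z)$ in the $i$th term,
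\begin{equation}\label{eq:reduce}
 \Gamma_\vartheta(\calC)\ge\frac{(1-\epsilon)^2}2\sum_i\pi_{*c_i}\varsigma_i\int_{|z|\le z_{\max}}\E_\vartheta\{\hat e_i-e_i(\vartheta,x)\}^2\,g(z\mid c_i)\dd z-o(\delta^2).
\end{equation}

Let $\varpi$ be a smooth prior density with compact support in $\calU$ and finite Fisher information. For any bounded statistic $\hat e$, continuously differentiable $e$, and vector $u$, the van Trees inequality \citep{GillLevit} states that
\[
 \int\E_\theta\{\hat e-e(\theta)\}^2\varpi\ge
 \frac{\bigl(\int u^\top\nabla e\;\varpi\bigr)^2}{m\int u^\top\calI u\;\varpi+\int(u^\top\nabla\varpi)^2/\varpi}.
\]
Apply it for each $(i,x)$ with $u=\Pi_\lambda w$ and fixed $w\ne0$. Then $m\,u^\top\calI u=\delta^{-2}w^\top Jw$, while the prior term stays bounded. Write $J_0$ for $J$ at $\lambda=0$. After division by $\delta^2$, the bound converges uniformly in $x$ to
\[
 \frac{\bigl(\int w^\top\Pi_0\nabla y_i\;\varpi\bigr)^2}{\int w^\top J_0w\;\varpi}.
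\]
Take $w=J_0^{-1}\Pi_0\nabla y_i$ at $\theta_*$, omitting any $i$ for which it is zero. As the support of $\varpi$ shrinks to $\theta_*$, this tends to $\nabla y_i^\top\Pi_0J_0^{-1}\Pi_0\nabla y_i$. By \eqref{eq:schur}, the limit is $\|\grad_\calF y_i\|^2$. Average \eqref{eq:reduce} over $\varpi$, take these limits, and let $\epsilon\to0$ and $z_{\max}\to\infty$. Since shrinking $\calU$ cannot increase $\mathcal M(\calU)$, the lower bound holds for every $\calU$.

\paragraph{Upper bound.}
The estimates in Appendix~\ref{app:main} are uniform over true values in a small $\calU$, because those in Lemmas~\ref{lem:smooth} and~\ref{lem:coord} are. Here $\zeta=0$, so $\E\Xi^6\lesssim\delta^6$.

For every $L>0$, we have $\alpha\le Q_\vartheta\{|Y|>L\}+2L\ell_\vartheta$. So $\ell_\vartheta$ is bounded below on $\Theta$. Since $|O_\vartheta(x)|\le1/\ell_\vartheta$, the integral in \eqref{eq:gamma} is bounded for $\calC=O_{\hat\vartheta}$ and $\vartheta\in\calU$. The events $X\notin\calX_\lambda$ and $\Xi>\delta^{1/2}$ therefore contribute $o(\delta^2)$.

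Outside these events, the integral is at most
\[
 \frac{1+\epsilon}2\sum_{i:\,c_i=C}\varsigma_i\{e_i(\hat\theta,X)-e_i(\theta,X)\}^2+o(\delta^2).
\]
By \eqref{eq:fixed} and the $C^1$ convergence, the difference in braces is $\nabla y_i(\theta)^\top W+o(1)\,\Xi$. The vector $W$ is centered with covariance $\delta^2\Pi_\lambda J^{-1}\Pi_\lambda$. Take expectations, divide by $\delta^2$, and let $\lambda\to0$. Shrinking $\calU$ and $\epsilon$ gives $\Gamma_*$, which completes part (a).

\paragraph{The threshold.}
The quantity $\mathcal M(\calU)$ is nonincreasing in $m$. If $m\lambda^{2r}\to\infty$, retain at most $\lambda^{-2r-1}$ readings and apply the upper bound. Conversely, suppose that $\mathcal M(\calU)\to0$ along a subsequence on which $m\lambda^{2r}$ is bounded. Choose $m'$ with $m\le m'\le\lambda^{-2r-1}$ such that $m'\lambda^{2r}\to\infty$, slowly enough that $m'\lambda^{2r}\mathcal M(\calU)\to0$. By monotonicity, this contradicts the lower bound at sample size $m'$. This proves (b).

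\paragraph{Positivity.}
Work at $\lambda=0$ and $\vartheta=\vartheta_*$. Put $S=\partial_u\log q(y\mid c)$ and $G(\ell)=\E[S\,\ind\{q(Y\mid C)\ge\ell\}]$. Suppose $\Gamma_*=0$ at a regular $\alpha$ with level $\ell$. Then $\partial_uy_i=0$ for all $i$. Differentiating the equations $q(y_i\mid c_i)=\ell_\vartheta$ shows that $S$ takes a common value $S_0$ at all endpoints. Differentiating the coverage constraint gives $G(\ell)=0$, since $\pi$ is constant on $\calF$. Finally,
\[
 G'(\ell)=-S_0\,\ell\sum_i\pi_{c_i}/\varsigma_i.
\]
So either $\ell$ is an isolated zero of $G$, or it is the density value at a zero of $S$. Both sets are countable, and a regular level determines $\alpha$.

For a shared polynomial tilt, any nonzero tangent $u$ makes $S$ a nonconstant polynomial in every context. For separate tilts, $\calF$ is a product of $K$ curves, and we take $u$ nonzero along each. This proves (c). \qed

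\subsection{Proofs of Corollaries~\ref{cor:gauss} and~\ref{cor:gaussmin} (Gaussian constants)}

The true quadratic tilt coefficient is $(1-1/v)/2$. We can thus choose $\calO$ to contain $3\beta_*$ when $v<3/2$. We shall use
\begin{equation}\label{eq:curv}
 \frac{\mathrm d^2}{\mathrm d\rho^2}\,2\Phi(\za\sqrt\rho)\Big|_{\rho=1}=-\tfrac12\za\phi(\za)(1+\za^2).
\end{equation}

\paragraph{Estimated mechanism.}
Proposition~\ref{prop:order}(b) gives $r=2$. The normal and chi-square sampling laws of the source estimates verify Assumption~\ref{as:samp}, and the entry of $\Sigma$ for the noise variance is $2\tau^4$. On $\{\Xi\le\epsilon_0\}$, our fit is the unique critical point of the Gaussian likelihood. It thus agrees with the clipped estimator of \citet{Choi}. Comparing \eqref{eq:main} with \eqref{eq:choi} at fixed $\lambda$ and $N=n=\infty$ identifies $a(\lambda)$. As in \eqref{eq:choi}, part (a) concerns independent target inputs.

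Let $\zeta_1,\zeta_2,\zeta_3$ be the errors in the intercept, loading, and noise variance. With $Q$ in place of $\Qm$, the fitted target mean and variance are
\[
 \frac{\lambda\mu-\zeta_1}{\lambda+\zeta_2},\qquad\frac{\lambda^2v-\zeta_3}{(\lambda+\zeta_2)^2}.
\]
Put $\zeta=\lambda^2\xi$. All fitted parameters are then smooth in $(\xi,\lambda)$. At $\lambda=0$ they take their true values, except that the target variance is $v-\xi_3$. Hence $\bar\Psi_\lambda(\lambda^2\xi)$ converges, with its derivatives, to $2\Phi(\za\sqrt{1-\xi_3/v})-1$. Equations \eqref{eq:b} and \eqref{eq:curv} give
\[
 b(0)=\frac{\za\phi(\za)(1+\za^2)\tau^4}{2v^2}.
\]
Since $b$ is Lipschitz, Corollary~\ref{cor:gauss}(a) follows.

\paragraph{Shared quadratic tilt.}
Let $\bar\mu=\E_Q\mu_C$ and $v_\mu=\Var_Q(\mu_C)$. Completing the square shows that the family consists of the laws $\N(\mu_c+u_c,\rho v)$, where $u_c=u+(\rho-1)(\mu_c-\bar\mu)$. The first moments are affine and injective in $(u,\rho)$. So $r=1$, Assumption~\ref{as:mom} holds, and \eqref{eq:metric} is the flat metric $(\mathrm du^2+v_\mu\mathrm d\rho^2)/\tau^2$. Up to terms of third order at $(0,1)$,
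\begin{align*}
 \Psi_0&=\sum_c\pi_c\bigl\{\Phi(\za\sqrt\rho+u_c/\sqrt v)-\Phi(-\za\sqrt\rho+u_c/\sqrt v)\bigr\}\\
 &=2\Phi(\za\sqrt\rho)-1-\za\phi(\za)\{u^2+v_\mu(\rho-1)^2\}/v.
\end{align*}
Proposition~\ref{prop:weak} and \eqref{eq:curv} give $a(0)=\tau^2\za\phi(\za)\{2/v+(1+\za^2)/(4v_\mu)\}$. This proves Corollary~\ref{cor:gauss}(b).

\paragraph{Minimax cost at fixed $\kappa$.}
Put $v_{\rm pred}=v/(1+\kappa)$. The oracle endpoints are exactly
\[
 e_\pm=\mu+\frac{\lambda v}{\lambda^2v+\tau^2}(z-\lambda\mu)\pm\za\sqrt{v_{\rm pred}},
\]
and the predictive density has absolute slope $\varsigma=\za\phi(\za)/v_{\rm pred}$ at both. On $|z|\le z_{\max}$, apply the two bounds of Appendix~\ref{app:minimax}, with windows around $e_\pm(\vartheta_*,z)$ and van Trees direction $\calI^{-1}\nabla e_\pm$. The predictive density is Lipschitz in $y$, uniformly in $z$. So the integral in \eqref{eq:gamma} for $O_{\hat\vartheta}$ is $O\{(1+z^2)|\hat\vartheta-\vartheta|^2\}$, and the contribution of $|z|>z_{\max}$ to $m\Gamma_\vartheta$ vanishes as $z_{\max}\to\infty$. Both limits therefore equal
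\[
 \tfrac12\,\varsigma\sum_\pm\E\bigl[\nabla e_\pm^\top\calI^{-1}\nabla e_\pm\bigr].
\]
In the coordinates $(\mu,v)$, the matrix $\calI^{-1}$ is diagonal with entries $v(1+\kappa)/\kappa$ and $2v^2(1+\kappa)^2/\kappa^2$. Cross terms between the center and the half-width cancel in the sum over signs. The $\mu$-derivative of the center contributes $v_{\rm pred}/\kappa$ per endpoint, and its $v$-derivative contributes $2v_{\rm pred}/\kappa$. The half-width contributes $\za^2v_{\rm pred}/(2\kappa^2)$. Multiplying their sum by $\varsigma$ proves Corollary~\ref{cor:gaussmin}(a).

\paragraph{Separate variances.}
Now $r=2$, and the means are constant on $\calF$. The endpoints are $\mu_c\pm z_c\sqrt{v_c}$, where $\phi(z_c)/\sqrt{v_c}=\ell$ and $\sum_c\pi_c\{2\Phi(z_c)-1\}=1-\alpha$. Put $u_c=\mathrm d\log\sqrt{v_c}$ and $\bar u=\sum_c\pi_cu_c$. Differentiating at $v_c=v$ gives $\mathrm dz_c=-(u_c-\bar u)/\za$, and hence
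\[
 \mathrm d(z_c\sqrt{v_c})=\sqrt v\,\bigl\{\za\bar u+(\za-\za^{-1})(u_c-\bar u)\bigr\}.
\]
On $L^2(\pi)$, this map multiplies constants by $\sqrt v\,\za$ and their orthogonal complement by $\sqrt v(\za-\za^{-1})$. By \eqref{eq:metric}, the metric is $(2v^2/\tau^4)\sum_c\pi_cu_c^2$. Every endpoint has absolute slope $\za\phi(\za)/v$. Therefore
\[
 \Gamma_*=\frac{\za\phi(\za)}v\cdot\frac{\tau^4}{2v^2}\cdot v\,\bigl\{\za^2+(K-1)(\za-\za^{-1})^2\bigr\},
\]
which is Corollary~\ref{cor:gaussmin}(b). \qed

\end{document}
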